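\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}


\begin{document}

\title{\LARGE {\bf The Least Turning that Avoids Collision Forever on a Spherical Manifold}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much a constant-speed object on the unit sphere must turn in order to stay clear, for all time, of a circular patch that moves uniformly along a great circle. The object may choose its initial state, and the geodesic curvature of its path is at most $k$. For $k=0$ we find the best clearance exactly. It is zero whenever the speed ratio $\nu$ is irrational, so that no choice of great circle prevents collision. For each fixed irrational $\nu$, we then determine the best clearance up to a factor $1+o(1)$ as $k\to0$. It follows that curvature $(1+o(1))R_L^2/K_\nu$, where $K_\nu=\pi\min(1,\sqrt3\,\nu/2)$, suffices to avoid a patch of radius $R_L\to0$, and that for almost every $\nu$ this constant cannot be improved. We also show that, for almost every $\nu$, no bound of order $R_L^2$ holds for two patches on perpendicular great circles.
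\end{abstract}

\section{INTRODUCTION}

Collision cones \cite{cone} and velocity obstacles \cite{vo} describe the velocities with which one object will hit another. On a plane they also solve the avoidance problem, because an object that has left the cone can go straight forever. Chakravarthy and Ghose \cite{source} carried this theory over to objects moving along great circles of a sphere. For a point object and a circular patch, they find the speed ratios and headings that lead to collision after prescribed numbers of half-revolutions. A course that is safe forever must lie outside all of these infinitely many cones. We determine when such a course exists, and how much turning is needed at irrational speed ratios, where it never does.

Several neighbouring questions have been studied. Darbha et al.\ \cite{darbha} find shortest paths of bounded geodesic curvature on a sphere, and we use their vehicle model. Arnas and Linares \cite{arnas} keep satellites apart by placing them on one closed track in a rotating frame. The inclination used in our Theorem 1 appears in their work as a threshold for self-intersection of such a track. Benjamini, Shamov and Weiss \cite{bsw} study discs that move freely in the plane and never collide. The method of partial control \cite{das,capeans} seeks the least control that keeps an orbit of a map within a region, mainly for chaotic maps with disturbances. We reduce our problem to a question of this last kind for a circle rotation, and solve that question by a formula. We know of no earlier bound on the curvature needed for permanent avoidance on the sphere.

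We consider a point object of constant speed that chooses its initial state and has curvature at most $k$, and a patch whose uniform great-circle motion is known. Theorem 1 gives the exact best clearance for $k=0$. Theorem 2, the main result, gives asymptotically matching upper and lower bounds as $k\to0$, for every fixed irrational speed ratio. Theorem 3 extracts a square-root law, with a constant that is sharp for almost every ratio. Theorem 4 shows that for almost every ratio this law fails for two patches. The classical ideas that we borrow are Gauss's variational equations for an orbit \cite{battin}, the encoding of rational approximation by a family of lattices \cite{dani}, the sequences $\lfloor js\rfloor$ of Morse and Hedlund \cite{mh}, and McShane's Lipschitz envelope \cite{mcshane}.

\section{AVOIDANCE IN EUCLIDEAN SPACE}

We start with the planar miss distance, which will also describe a single close encounter on the sphere. Let $A$ have speed $1$ and let $B$ have speed $1/\nu$, where $\nu>0$ and $\nu\ne1$. Suppose that their velocities make an angle $\gamma\in(0,\pi)$. Define
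\begin{equation}
W=\sqrt{1+\nu^2-2\nu\cos\gamma},\qquad a(\gamma)=\frac{\sin\gamma}{W},\qquad b(\gamma)=\frac{|\nu-\cos\gamma|}{W}. \label{ab}
\end{equation}
Then $|\nu-1|\le W\le\nu+1$ and $a^2+b^2=1$. Also $W^2-\nu^2\sin^2\gamma=(1-\nu\cos\gamma)^2$. It follows that $a(\gamma)$ takes exactly the values in $(0,c]$, where
\begin{equation}
c=\min(1,1/\nu).
\end{equation}

\noindent{\bf Lemma 1:} Suppose that $A$ crosses the line of motion of $B$ at time $\tau=0$, at a signed distance $x$ ahead of $B$. Their distance is
\begin{equation}
E(\tau)=\sqrt{r_1^2+r_2^2-2r_1r_2\cos\gamma},\qquad r_1=\tau,\quad r_2=\tau/\nu-x. \label{planar}
\end{equation}
Its minimum is $\nu a(\gamma)|x|$, and is attained at a time with $|\tau|\le\nu|x|/W$.

\noindent{\bf Proof:} The relative position is $(x,0)+\tau(\cos\gamma-1/\nu,\sin\gamma)$, and the relative speed is $W/\nu$. Resolve $(x,0)$ along and across the relative velocity. $\blacksquare$

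\medskip
In the plane there is only one closest approach. With a suitable initial state, $A$ therefore avoids a disc of any size without turning, at any speed ratio. On the sphere the encounter recurs at every half-revolution.

\section{PRELIMINARIES}

We write $\|z\|$ for the distance from a real number $z$ to the nearest integer, and $|w|$ for the Euclidean length of a vector.

Let $\Lambda$ be a planar lattice whose fundamental cell has area $\Delta$. The determinant of any two lattice vectors is an integer multiple of $\Delta$. For $i=1,2$, let $\lambda_i$ be the least radius of a closed disc about the origin that contains $i$ independent lattice vectors. Then \cite{cassels}
\begin{equation}
\Delta\le\lambda_1\lambda_2\le\tfrac{2}{\sqrt3}\Delta. \label{minima}
\end{equation}

Let $\omega=[g_0;g_1,g_2,\ldots]$ be irrational, let $p_n/q_n$ be its convergents, and put $\eta_n=|p_n-q_n\omega|$. The numbers $p_n-q_n\omega$ alternate in sign, $\eta_n$ decreases to $0$, and
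\begin{equation}
q_n\eta_{n-1}+q_{n-1}\eta_n=1,\qquad \frac{q_n}{q_{n-1}}\ge g_n,\qquad \frac{\eta_{n-1}}{\eta_n}=[g_{n+1};g_{n+2},\ldots]. \label{cf}
\end{equation}
For almost every $\omega$, every finite string of positive integers occurs infinitely often among the $g_n$. The number $\omega$ is {\it badly approximable} if $\inf_{q\ge1}q\|q\omega\|>0$, or equivalently if $\inf_n q_n\eta_n>0$. See \cite[Chapter 3]{ew} for these facts. The badly approximable numbers form a null set, which is preserved by invertible fractional linear maps with integer coefficients.

\section{ENGAGEMENT GEOMETRY FOR A TURNING OBJECT}

We scale the sphere to radius $1$ and the speed of $A$ to $1$. The center of the patch moves along the equator,
\[
B(t)=(\cos(t/\nu),\ \sin(t/\nu),\ 0),
\]
so that $\nu$ is the ratio of the speed of $A$ to that of $B$. Let ${\bf n}=A\times\dot A$. As in \cite{darbha}, the motion of $A$ obeys
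\begin{equation}
\ddot A=-A+\kappa\,{\bf n},\qquad \dot{\bf n}=-\kappa\,\dot A, \label{model}
\end{equation}
where $\kappa(t)$ is the geodesic curvature. A path on $t\ge0$ is {\it admissible} if $\kappa$ is measurable and $|\kappa|\le k$. Its initial position and heading are arbitrary. Let $d(t)$ be the spherical distance between $A$ and $B$, and define the {\it best clearance}
\begin{equation}
\rho_\nu(k)=\sup_{\text{admissible paths}}\ \inf_{t\ge0}d(t).
\end{equation}
A patch of radius $R_L$ can be avoided forever if $R_L<\rho_\nu(k)$, and cannot be if $R_L>\rho_\nu(k)$. On a sphere of radius $R$, the best clearance is $R\rho_\nu(Rk)$.

Let $\gamma(t)$ be the angle between ${\bf n}$ and $e_3=(0,0,1)$. This is the inclination of the great circle tangent to the path. By (\ref{model}), $\gamma$ changes at rate at most $k$. While $0<\gamma<\pi$, this circle crosses the equator northwards at a point whose longitude we call $\Omega$. Let $r_1$ and $r_2=t/\nu-\Omega$ be the signed arcs from that point to $A$ and to $B$. We take all these angles to be continuous real functions. The cosine rule gives
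\begin{equation}
\cos d=\cos r_1\cos r_2+\cos\gamma\,\sin r_1\sin r_2, \label{cosd}
\end{equation}
which can be written as
\begin{equation}
|A-B|^2=4\cos^2\frac\gamma2\,\sin^2\frac{r_1-r_2}{2}+4\sin^2\frac\gamma2\,\sin^2\frac{r_1+r_2}{2}. \label{chord}
\end{equation}

The frame $(A,\dot A,{\bf n})$ has Euler angles $(\Omega,\gamma,r_1)$ and angular velocity $\kappa A+{\bf n}$. Hence
\[
\kappa A+{\bf n}=\dot\Omega\, e_3+\dot\gamma\,(A\cos r_1-\dot A\sin r_1)+\dot r_1{\bf n},
\]
where $e_3=\sin\gamma\,(A\sin r_1+\dot A\cos r_1)+{\bf n}\cos\gamma$. Comparing components, we obtain Gauss's equations
\begin{equation}
\dot\gamma=\kappa\cos r_1,\qquad \dot\Omega=\frac{\kappa\sin r_1}{\sin\gamma},\qquad \dot r_1=1-\kappa\sin r_1\cot\gamma. \label{gauss}
\end{equation}
In \cite{source}, the point $(r_1,r_2)$ moves along a line of slope $1/\nu$. Turning displaces this line: the quantity $y=r_1/\nu-r_2$ satisfies
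\begin{equation}
\dot y=\kappa\sin r_1\,\frac{\nu-\cos\gamma}{\nu\sin\gamma}. \label{ydot}
\end{equation}

The object $A$ crosses the equator at the times $t_j$ when $r_1=j\pi$. We define the {\it phase} of such a crossing by
\begin{equation}
z_j=\frac{r_1(t_j)-r_2(t_j)}{2\pi}=j\omega+\frac{y(t_j)}{2\pi},\qquad \omega=\frac{\nu-1}{2\nu}. \label{phase}
\end{equation}
Thus $d(t_j)=2\pi\|z_j\|$. If $A$ does not turn, then $z_{j+1}=z_j+\omega$.

\section{AVOIDANCE IN TERMS OF THE CROSSING PHASES}

In this section $\nu\ne1$. From now on, $C$ and the constants in $O(\cdot)$ depend only on $\nu$, and $C$ may change from line to line. The letter $\epsilon$ denotes a number in $(0,\epsilon_0]$, where $\epsilon_0\le1/4$ is sufficiently small in terms of $\nu$.

\subsection{Miss distance near a crossing}

Put $\tau_0=\pi\nu/|\nu-1|$.

\medskip
\noindent{\bf Lemma 2:} Let an admissible path cross the equator at time $t_j$ with inclination $\gamma_j\in(0,\pi)$, and let $\mu_j=2\pi\nu\,a(\gamma_j)\|z_j\|$.

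(a) If $t_j\ge\tau_0$, then $|A(t)-B(t)|\le\mu_j+Ck$ for some $t$ with $|t-t_j|\le\tau_0$.

(b) If $|t-t_j|\le2$ and $d(t)+2k\le\epsilon\sin\gamma_j$, then $\mu_j\le(1+\epsilon)(d(t)+2k)$.

\noindent{\bf Proof:} Write $\tau=t-t_j$. Let $\bar A$ be the great-circle motion with the same position and velocity as $A$ at $\tau=0$. The difference $e=A-\bar A$ satisfies $\ddot e+e=\kappa{\bf n}$ with zero initial data, so
\begin{equation}
|A-\bar A|\le k\tau^2/2. \label{deviation}
\end{equation}
Choose $x\in[-\pi,\pi]$ congruent to $2\pi z_j$ modulo $2\pi$. Then $|\bar A-B|$ is given by (\ref{chord}) with $\gamma=\gamma_j$, $r_1=\tau$ and $r_2=\tau/\nu-x$. Replacing $\sin\frac{r_1\pm r_2}{2}$ by $\frac{r_1\pm r_2}{2}$ turns (\ref{chord}) into $E(\tau)^2$. Hence $|\bar A-B|\le E(\tau)$, and (a) follows from Lemma 1 and (\ref{deviation}).

In (b), we have $|\bar A-B|\le d(t)+2k\le\epsilon\sin\gamma_j$. The distance of $\bar A$ from the equatorial plane is $|\sin\tau|\sin\gamma_j$. Thus $|\sin\tau|\le\epsilon$, and since $|\tau|\le2$, we get $r_1=O(\epsilon)$. It follows that $B$ is within $O(\epsilon)$ of the crossing point. As $|r_2|\le\pi+O(\epsilon)$, this forces $r_2=O(\epsilon)$. Now (\ref{chord}) and Lemma 1 give
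\[
d(t)+2k\ge|\bar A-B|\ge(1-C\epsilon^2)E(\tau)\ge\mu_j/(1+\epsilon).\quad\blacksquare
\]

\subsection{Change of phase between crossings}

\noindent{\bf Lemma 3:} Let $\gamma_*\in(0,\pi)$, $a_*=a(\gamma_*)$ and $b_*=b(\gamma_*)$. Assume that $4k\le\epsilon\sin\gamma_*$.

(a) On any time interval where $|\gamma-\gamma_*|\le\epsilon\sin\gamma_*$, every subinterval of length $4$ contains a crossing, and consecutive crossings satisfy
\[
\pi\nu a_*|z_{j+1}-z_j-\omega|\le k(b_*+C\epsilon).
\]

(b) Suppose that $\gamma(t_j)=\gamma_*$ and $|v|\le k(b_*-C\epsilon)$. Then some constant curvature in $[-k,k]$, applied from $t_j$ onwards, gives
\[
t_{j+1}\le t_j+4,\qquad\gamma(t_{j+1})=\gamma_*,\qquad \pi\nu a_*(z_{j+1}-z_j-\omega)=v.
\]

\noindent{\bf Proof:} In (a) we have $\sin\gamma=(1+O(\epsilon))\sin\gamma_*$ and $\cos\gamma=\cos\gamma_*+O(\epsilon)$. By (\ref{gauss}), $\dot r_1=1+O(\epsilon)>\pi/4$, which gives the first assertion. Using $r_1$ as the variable in (\ref{ydot}), we get
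\begin{equation}
\pi\nu a_*(z_{j+1}-z_j-\omega)=\frac12\int_{j\pi}^{(j+1)\pi}\kappa\,\sin r_1\,\big(\pm b_*+O(\epsilon)\big)\,dr_1, \label{step}
\end{equation}
where the sign is that of $\nu-\cos\gamma_*$. This proves (a).

In (b), the hypothesis of (a) holds on $[t_j,t_j+4]$. When $\kappa$ is constant, the vector $\kappa A+{\bf n}$ is constant by (\ref{model}). At a crossing its third component is $\cos\gamma$, so $\gamma(t_{j+1})=\gamma_*$. The left side of (\ref{step}) depends continuously on $\kappa$. It equals $\pm\kappa(b_*+O(\epsilon))$, with a sign that does not depend on $\kappa$. The intermediate value theorem completes the proof. $\blacksquare$

\subsection{Safe sequences of phases}

Let $k>0$, $a>0$, $b\ge0$ and $h>0$. Lemmas 2 and 3 lead us to ask for a real sequence $(z_j)_{j\in\mathbb Z}$ such that, for every $j$,
\begin{equation}
2\pi\nu a\,\|z_j\|\ge h,\qquad \pi\nu a\,|z_{j+1}-z_j-\omega|\le kb. \label{safe}
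\end{equation}
The answer involves the lattice
\begin{equation}
\Lambda_k=\big\{\,(kq,\ \pi\nu(p-q\omega))\ :\ p,q\in\mathbb Z\,\big\},\qquad\Delta=\pi\nu k. \label{lattice}
\end{equation}
The first coordinate measures the turning available in $q$ half-revolutions of $A$. The second is half the difference between their duration and that of $q-2p$ half-revolutions of $B$.

Call two lattice vectors $w=(X,Y)$ and $w'=(X',Y')$ a {\it bracketing pair} if $X\ge0\ge X'$ and $\det(w,w')=XY'-X'Y>0$. Define
\begin{equation}
f(X,Y)=aY+b|X|,\qquad H(a,b)=\inf_{\text{bracketing pairs}}\max\{f(w),f(w')\}. \label{H}
\end{equation}

\noindent{\bf Lemma 4:} A sequence satisfying (\ref{safe}) exists if and only if $h\le H(a,b)$.

\noindent{\bf Proof:} Put $\ell=h/(\pi\nu a)$ and $u=kb/(\pi\nu a)$. Then (\ref{safe}) says that $\|z_j\|\ge\ell/2$ and $|z_{j+1}-z_j-\omega|\le u$. Consider the sets of integer pairs
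\begin{align*}
S&=\{(q,p):\ q\ge0,\ \ p-q\omega+uq<\ell\},\\
S'&=\{(q',p'):\ q'\ge0,\ \ q'\omega-p'+uq'<\ell\}.
\end{align*}
The lattice vectors with indices $(q,p)$ and $(-q',-p')$ have determinant $\Delta(pq'-p'q)$. Therefore $h\le H(a,b)$ is equivalent to
\begin{equation}
pq'\le p'q\quad\text{for all }(q,p)\in S\text{ and }(q',p')\in S'. \label{order}
\end{equation}

Suppose that the sequence exists, and put $n_j=\lfloor z_j\rfloor$. Then
\begin{equation}
n_j+\ell/2\le z_j\le n_j+1-\ell/2. \label{window}
\end{equation}
For $(q,p)\in S$ we have $z_{j+q}\ge z_j+q\omega-uq>n_j+p-\ell/2$. Since $\|z_{j+q}\|\ge\ell/2$, this gives $n_{j+q}\ge n_j+p$. For $(q',p')\in S'$ we likewise have $z_{j+q'}<n_j+1+p'+\ell/2$, which gives $n_{j+q'}\le n_j+p'$. Applying the first inequality $q'$ times and the second $q$ times yields $pq'\le n_{qq'}-n_0\le p'q$. This is (\ref{order}).

Conversely, assume (\ref{order}). Both sets contain pairs with first entry $1$. Hence $s=\sup\{p/q:(q,p)\in S,\ q\ge1\}$ is finite, $p\le qs$ throughout $S$, and $p'\ge q's$ throughout $S'$. Put $n_j=\lfloor js\rfloor$. For $q\ge0$, the integer $\bar p=n_{j+q}-n_j$ satisfies $\bar p-1<qs<\bar p+1$. Thus $(q,\bar p+1)\notin S$ and $(q,\bar p-1)\notin S'$, that is, $|\bar p-q\omega|\le1-\ell+uq$. In terms of $\xi_j=n_j-j\omega$, this reads
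\begin{equation}
|\xi_i-\xi_j|\le1-\ell+u|i-j|\quad\text{for all }i,j. \label{xi}
\end{equation}
Now define
\[
z_j=j\omega+\frac\ell2+\sup_{i\in\mathbb Z}\big(\xi_i-u|i-j|\big).
\]
By (\ref{xi}), the supremum lies between $\xi_j$ and $\xi_j+1-\ell$, so (\ref{window}) holds. The supremum changes by at most $u$ when $j$ changes by $1$. Hence (\ref{safe}) holds. $\blacksquare$

\section{AVOIDANCE CONDITIONS FOR OBJECTS MOVING ON GREAT CIRCLES}

We first treat $k=0$, which is the setting of \cite{source}.

\medskip
\noindent{\bf Theorem 1:} If $\nu$ is irrational, then $\rho_\nu(0)=0$. If $\nu=m/n$ in lowest terms, then
\[
\rho_\nu(0)=\begin{cases}\dfrac{\pi}{\max(m,n)}&\text{if $m$ and $n$ are both odd,}\\[3mm] \dfrac{\pi}{2\max(m,n)}&\text{otherwise.}\end{cases}
\]

\noindent{\bf Proof:} For $\nu=1$, two antipodal objects on one great circle attain $\pi$. Otherwise we may exchange the objects and assume that $\nu>1$. If they share a great circle, they meet. If they do not, their distances at the crossings are $2\pi\|z_0+j\omega\|$. For irrational $\nu$, these have infimum $0$.

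For $\nu=m/n$, the denominator $Q$ of $\omega=(m-n)/(2m)$ is $m$ if $m$ and $n$ are both odd, and $2m$ otherwise. The phases run through $Q$ equally spaced values modulo $1$, so $\rho_\nu(0)\le\pi/Q$.

To attain this bound, take $z_0=1/(2Q)$ and $\cos\gamma=1/\nu$. By (\ref{cosd}),
\[
\frac{d}{dt}\cos d=-(1-\nu^{-2})\sin r_1\cos r_2.
\]
The motion is periodic, so the least distance occurs when $\sin r_1=0$ or $\cos r_2=0$. In the first case $A$ is at a crossing, and $d\ge\pi/Q$. In the second case,
\[
\cos d\le n/m\le1-2/Q\le\cos(\pi/Q),
\]
where the last step uses the concavity of the cosine on $[0,\pi/2]$. $\blacksquare$

\medskip
\noindent{\bf Example 1:} The ratios $\nu=0.2,\ 1.5,\ 5,\ 10$ are examined in \cite{source} for a patch of radius $20^\circ$. Their best clearances are $36^\circ$, $30^\circ$, $36^\circ$ and $9^\circ$. For $\nu=10$, no collision occurs in the range of revolutions plotted there. Theorem 1 shows that a later collision is certain, and that no other initial state would prevent it.

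\medskip
When $\nu$ is irrational, every heading leads to collision, however small the patch is. Applying Theorem 1 from any later time, we see that $A$ can stay safe only by turning again and again.

\section{AVOIDANCE CONDITIONS FOR AN OBJECT WITH BOUNDED CURVATURE}

From now on $\nu$ is fixed and irrational, and $p_n,q_n,\eta_n,g_n$ refer to the number $\omega$ of (\ref{phase}). Since $A$ can choose its inclination, we define
\begin{equation}
D=D_\nu(k)=\sup_{0<a\le c}H\big(a,\sqrt{1-a^2}\,\big). \label{D}
\end{equation}
We will show that $D$ is the best clearance to leading order.

\subsection{Size of $D$}

Every bracketing pair satisfies
\begin{equation}
|X'|\,w+X\,w'=(0,\det(w,w')). \label{upward}
\end{equation}
So one of $Y,Y'$ is positive, and $H\ge0$. The function $H$ is nondecreasing in $b$ and homogeneous of degree one in $(a,b)$. Therefore
\begin{equation}
H(a,b)\le D\max\big(1,\sqrt{a^2+b^2}\,\big)\qquad(0<a\le c,\ b\ge0). \label{homog}
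\end{equation}
Any two independent lattice vectors form a bracketing pair after a suitable choice of signs and order. The vectors of two consecutive convergents thus give
\begin{equation}
H(a,b)\le kq_{n+1}+\pi\nu a\,\eta_n\qquad(b\le1). \label{conv}
\end{equation}

\noindent{\bf Lemma 5:} Every $w_0=(X_0,Y_0)\in\Lambda_k$ with $X_0>0$ satisfies
\begin{equation}
D\ge\frac{\Delta}{\max(|w_0|,\,X_0/c)}. \label{lock}
\end{equation}
For all small $k$,
\begin{equation}
\tfrac{\sqrt3}{2}\,c\,\lambda_2\le c\Delta/\lambda_1\le D\le\lambda_2. \label{size}
\end{equation}
Moreover, $D\to0$ and $k/D\to0$ as $k\to0$.

\noindent{\bf Proof:} Let $N$ be the denominator in (\ref{lock}). Take $a=X_0/N\le c$ and $b=\sqrt{1-a^2}\ge|Y_0|/N$. Then $f(w)\ge\det(w_0,w)/N$ for every $w$. By (\ref{upward}), the function $\det(w_0,\cdot)$ is positive on at least one member of any bracketing pair, and is then at least $\Delta$. This proves (\ref{lock}).

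Nonzero lattice vectors with $X=0$ have length at least $\pi\nu$, whereas $\lambda_1\to0$ by (\ref{minima}). For small $k$ we can therefore apply (\ref{lock}) to a shortest vector. Together with (\ref{minima}), this gives the lower bounds in (\ref{size}). The upper bound holds because $f(w)\le|w|$ when $a^2+b^2=1$.

Finally, (\ref{conv}) shows that $D\to0$. Since $\lambda_2\ge\sqrt\Delta$, (\ref{size}) shows that $k/D\to0$. $\blacksquare$

\subsection{The best clearance}

\noindent{\bf Theorem 2:} Let $\nu$ be irrational and let $0<\theta<1$. There are $k_0>0$ and $L$, depending only on $\nu$ and $\theta$, such that the following hold for $0<k<k_0$.

(a) Some admissible path has $d(t)\ge(1-\theta)D_\nu(k)$ for all $t\ge0$. It consists of circular arcs, and its curvature changes only on the equator.

(b) Every admissible path has $d(t)<(1+\theta)D_\nu(k)$ at some time $t\le LD_\nu(k)/k$.

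\noindent In particular, $\rho_\nu(k)/D_\nu(k)\to1$ as $k\to0$.

\medskip
\noindent{\bf Proof:} (a) Fix $\epsilon\le\min(\epsilon_0,\theta/4)$. For each $k$, choose $a\in(0,c]$ and $b=\sqrt{1-a^2}$ with
\[
h:=H(a,b)\ge(1-\epsilon)D.
\]
For any fixed $n$, we have $kq_{n+1}\le D/4$ once $k$ is small, and then (\ref{conv}) gives $D/a\le4\pi\nu\eta_n$. Hence $D/a\to0$ as $k\to0$.

Choose $\gamma_*$ with $a_*=a(\gamma_*)=(1-\epsilon)a$. Then $b_*\ge\max(b,\sqrt\epsilon)$. Since $\sin\gamma_*\ge|\nu-1|a_*$, both $D/\sin\gamma_*$ and $k/\sin\gamma_*$ tend to $0$. Apply Lemma 3(b) with $4k/\sin\gamma_*$ in place of $\epsilon$. For small $k$, it provides every value $v$ with $|v|\le(1-\epsilon)kb_*$. Thus one circular arc can produce any phase step with
\[
\pi\nu a\,|z_{j+1}-z_j-\omega|\le kb,
\]
and it ends at the inclination $\gamma_*$ at which it began.

Take a sequence satisfying (\ref{safe}) from Lemma 4. Start $A$ on the equator at $t_0=0$, with inclination $\gamma_*$ and phase $z_0$, and choose successive arcs that realize $z_1,z_2,\ldots$. At each crossing $\mu_j\ge(1-\epsilon)h\ge(1-\epsilon)^2D$. Every $t\ge0$ is within $2$ of a crossing time. If $d(t)\le(1-4\epsilon)D$, then Lemma 2(b) applies and gives
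\[
(1-\epsilon)^2D\le(1+\epsilon)\big((1-4\epsilon)D+2k\big).
\]
This is false for small $k$, because $k/D\to0$. Part (a) follows.

\medskip
(b) Fix $\epsilon$, to be chosen at the end in terms of $\nu$ and $\theta$. For $0<a\le1$, let $\Lambda_k^a$ be the image of $\Lambda_k$ under $(X,Y)\mapsto(X,aY)$. By (\ref{size}), it contains two independent vectors of length at most $CD$. The parallelogram that they span can be cut into $M$ pieces of diameter at most $\epsilon D$, where $M$ depends only on $\nu$ and $\epsilon$. Consequently, among any $M+1$ points of the plane, there are two whose difference is within $\epsilon D$ of $\Lambda_k^a$.

Put $L=20M$, $T=LD/k$ and $\delta=(1+\theta)D$, and note that $T\to\infty$ as $k\to0$. Suppose that an admissible path has $d(t)\ge\delta$ on $[0,T]$. Let $\gamma_*=\gamma(0)$.

\smallskip
{\it Case 1: $\sin\gamma_*\le LD/\epsilon$.} Let $\bar A$ be the great-circle motion with the same initial state as $A$. If $\sin\gamma_*=0$, then $\bar A$ meets $B$ within a time that depends only on $\nu$. Otherwise the phases of $\bar A$ advance by the irrational number $\omega$. For any $\beta>0$ there is a number $J$, depending only on $\omega$ and $\beta$, such that any $J$ consecutive phases include one with $\|z_j\|\le\beta$. Since $a(\gamma_*)\le CLD/\epsilon$, we can choose $\beta$ independently of $k$ so that this crossing has $\mu_j\le D/2$.

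By Lemma 2(a), applied to $\bar A$ with curvature bound $0$, we get $|\bar A-B|\le D/2$ at some time that is bounded independently of $k$ and of the path. At that time, (\ref{deviation}) gives $|A-B|\le D/2+o(D)$. For small $k$ this contradicts $d\ge\delta$.

\smallskip
{\it Case 2: $\sin\gamma_*>LD/\epsilon$.} Now $|\gamma-\gamma_*|\le kT\le\epsilon\sin\gamma_*$ on $[0,T]$, and $4k\le\epsilon\sin\gamma_*$. Put $a=a(\gamma_*)$ and $b=b(\gamma_*)$. Then $a(\gamma)=(1+O(\epsilon))a$ on $[0,T]$. By Lemma 3(a), for small $k$ the interval $[\tau_0,T-\tau_0]$ contains at least $T/5=4MD/k$ consecutive crossings. By Lemmas 2(a) and 3(a), these satisfy
\begin{equation}
2\pi\nu a\|z_j\|\ge(1-C\epsilon)\delta,\qquad\pi\nu a|z_{j+1}-z_j-\omega|\le kb_1, \label{finite}
\end{equation}
where $b_1=b+C\epsilon\le2$. Here we have used $\delta\to0$ and $k/\delta\to0$.

We close up a part of this finite sequence so that Lemma 4 applies. Let $n=\lceil D/k\rceil$ and consider the points
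\[
P_j=\big(kj,\ \pi\nu a(z_j-j\omega)\big)
\]
for $M+1$ indices spaced $n$ apart, starting with the first available index. There are two of these indices, $i<j$, and integers $p,q$ such that
\begin{equation}
\big|P_j-P_i-\big(kq,\ \pi\nu a(p-q\omega)\big)\big|\le\epsilon D. \label{return}
\end{equation}
In particular $k|q-(j-i)|\le\epsilon D$, so $kq\ge(1-\epsilon)D$. The index $i+q$ is available, since $4MD/k\ge(M+1)n+1$ for small $k$. Put $e=z_{i+q}-z_i-p$. By (\ref{return}) and (\ref{finite}),
\[
\pi\nu a|e|\le\epsilon D+kb_1|q-(j-i)|\le3\epsilon D.
\]
Define $z'_s=z_{i+s}-se/q$ for $0\le s\le q$. Then $z'_q=z'_0+p$, so the rule $z'_{s+q}=z'_s+p$ extends $z'$ to all integers. The extended sequence satisfies
\[
2\pi\nu a\|z'_s\|\ge(1-C\epsilon)\delta-6\epsilon D,\qquad\pi\nu a|z'_{s+1}-z'_s-\omega|\le k(b_1+4\epsilon).
\]
Lemma 4 and (\ref{homog}) now give
\[
(1-C\epsilon)(1+\theta)D-6\epsilon D\le H(a,b_1+4\epsilon)\le(1+C\epsilon)D.
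\]
Since $C$ depends only on $\nu$, this is a contradiction when $\epsilon$ is small enough in terms of $\nu$ and $\theta$. $\blacksquare$

\subsection{The sharp square-root law}

We next find how small $D$ can be in comparison with $\sqrt k$. Define
\begin{equation}
c_0=\min\Big(\frac1\nu,\frac{\sqrt3}{2}\Big)\le c,\qquad K_\nu=\pi\nu c_0=\pi\min\Big(1,\frac{\sqrt3}{2}\nu\Big).
\end{equation}

\noindent{\bf Theorem 3:} Let $\nu>0$ be irrational.

(a) We have
\[
K_\nu\le\liminf_{k\to0}\frac{\rho_\nu(k)^2}{k}\le4\pi\min(1,\nu).
\]

(b) For almost every $\nu$, this lower limit equals $K_\nu$.

(c) The corresponding upper limit is finite if and only if $\nu$ is badly approximable.

\medskip
\noindent{\bf Proof:} By Theorem 2 we may replace $\rho_\nu(k)$ by $D$. Let $\tilde\Lambda$ be $\Lambda_k$ divided by $\sigma=\sqrt{\Delta/c_0}$, so that its cell has area $c_0$. The quantity (\ref{D}) for this lattice is $\tilde D=D/\sigma$, and
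\begin{equation}
D^2/k=K_\nu\,(\tilde D/c_0)^2. \label{scale}
\end{equation}

(a) We show that $\tilde D\ge c_0$ for all small $k$. Suppose first that $\tilde\Lambda$ has a nonzero vector with $X^2+Y^2\le1$ and $|X|\le c_0$. For small $k$ this vector has $X\ne0$, and (\ref{lock}) gives $\tilde D\ge c_0$.

Suppose that there is no such vector. Take $a=c_0$ and $b=\sqrt{1-c_0^2}\ge1/2$, and put $u=b/c_0$. If $\tilde D<c_0$, there is a bracketing pair $(X_1,Y_1)$, $(-X_2,Y_2)$ with
\begin{equation}
X_i\ge0,\qquad Y_i<1-uX_i,\qquad X_1Y_2+X_2Y_1\ge c_0. \label{badpair}
\end{equation}

Consider an index $i$ with $X_i\le c_0$. Then $(X_i,Y_i)$ lies outside the closed unit disc. The point $(X_i,1-uX_i)$ lies in that disc, because it is on the segment from $(0,1)$ to $(c_0,1-b)$, and $c_0^2+(1-b)^2=2-2b\le1$. So $Y_i$ must be negative, and hence
\[
Y_i<-\sqrt{1-X_i^2}\le-b\le-uX_i.
\]
If this happens for $i=1$, then (\ref{badpair}) forces $Y_2>0$, and therefore $X_2>c_0$. But then
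\[
X_1Y_2+X_2Y_1<X_1(1-2uX_2)\le0,
\]
since $2uc_0=2b\ge1$. This contradicts (\ref{badpair}), and the case $i=2$ is symmetric. Thus $X_1,X_2>c_0$. The function $X_1+X_2-2uX_1X_2$ is nonincreasing in each variable on the region $X_1,X_2\ge c_0$, so
\[
X_1Y_2+X_2Y_1<X_1+X_2-2uX_1X_2\le2c_0(1-b)\le c_0.
\]
This again contradicts (\ref{badpair}), and the lower bound follows.

For the upper bound take $k=\pi\nu c\,\eta_n/q_{n+1}$. Then (\ref{conv}) gives $D\le2\pi\nu c\,\eta_n$. By (\ref{cf}),
\[
D^2/k\le4\pi\nu c\,q_{n+1}\eta_n\le4\pi\min(1,\nu).
\]

(b) For almost every $\nu$, there is a sequence of indices $n$ along which
\begin{equation}
g_n\to\infty,\qquad g_{n+1}=2,\qquad g_{n+2}\to\infty. \label{pattern}
\end{equation}
By (\ref{cf}), along this sequence $q_{n-1}\eta_{n-1}\to0$, $q_n\eta_{n-1}\to1$ and $\eta_n/\eta_{n-1}\to1/2$. Take $k=\pi\nu c_0\eta_{n-1}^2$, so that $\sigma=\pi\nu\eta_{n-1}$. Then $\tilde\Lambda$ contains the vectors
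\[
(c_0q_{n-1}\eta_{n-1},\ \pm1),\qquad(c_0q_n\eta_{n-1},\ \mp\eta_n/\eta_{n-1}).
\]
Adding these and changing signs, we find vectors of $\tilde\Lambda$ within $o(1)$ of $(0,1)$ and of each of the four points $(\pm c_0,\pm1/2)$.

Let $0<a\le c$ and $b=\sqrt{1-a^2}$. The vector near $(0,1)$ forms a bracketing pair with the vector near $(-c_0,-1/2)$ or the one near $(c_0,-1/2)$, according to the sign of its first coordinate. If $a\le c_0$, then $f\le c_0+o(1)$ on this pair.

If $a>c_0$, then $c_0=\sqrt3/2$ and $a=\sin\zeta$ with $\pi/3\le\zeta\le\pi/2$. We use instead the pair near $(c_0,1/2)$ and $(-c_0,1/2)$, on which
\[
f=\sin(\zeta+\pi/3)+o(1)\le c_0+o(1).
\]
The errors are uniform in $a$. Hence $\tilde D\le c_0+o(1)$, and (b) follows from (\ref{scale}) and (a).

\smallskip
(c) By (\ref{minima}) and (\ref{size}), $D$ is comparable to $k/\lambda_1$. So $D^2/k$ is bounded as $k\to0$ exactly when $\lambda_1^2/k$ is bounded away from zero. A vector of $\Lambda_k$ with $q\ge1$ has squared length at least $2\pi\nu k\,q|p-q\omega|$, with equality when $k=\pi\nu|p-q\omega|/q$. If $\omega$ is badly approximable, this bounds $\lambda_1^2/k$ from below. If it is not, the equality at the convergents shows that $\liminf\lambda_1^2/k=0$. Finally, $\omega$ is badly approximable if and only if $\nu$ is. $\blacksquare$

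\medskip
In terms of the patch radius, Theorem 3 says the following. Fix an irrational $\nu$ and $0<\theta<1$. The curvature bound $(1+\theta)R_L^2/K_\nu$ permits permanent avoidance for all small $R_L$. For almost every $\nu$, there are arbitrarily small $R_L$ for which every path with curvature at most $(1-\theta)R_L^2/K_\nu$ hits the patch.

\medskip
\noindent{\bf Example 2:} Let $\omega=[0;3,2,4,2,5,2,6,2,\ldots]$ and $\nu=1/(1-2\omega)\approx2.38$. Then (\ref{pattern}) holds along a subsequence, so $\liminf\rho_\nu(k)^2/k=\pi$, while the upper limit is infinite. For the badly approximable ratio $\nu=\sqrt2$, the quantity $\rho_\nu(k)^2/k$ stays between two positive constants as $k\to0$.

\section{A LOWER BOUND FOR TWO PATCHES}

We finally ask whether curvature of order $R_L^2$ is still enough when there is a second patch. Let two patch centers move with speed $1/\nu$ along perpendicular great circles, from any given initial positions. Define $\rho^{(2)}_\nu(k)$ as before, with $d(t)$ now the distance from $A$ to the nearer center. The path of $A$ cannot have a small inclination to both circles at once, and this leads to the following.

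\medskip
\noindent{\bf Theorem 4:} Let $\nu$ be irrational and not badly approximable, as almost every $\nu$ is. Then
\[
\liminf_{k\to0}\frac{\rho^{(2)}_\nu(k)^2}{k}=0.
\]

\noindent{\bf Proof:} Let $p/q$ be a convergent of $\omega$ with $q$ large, and put $\eta=|p-q\omega|$ and $k=\eta/(Mq)$. Here $M$ is a large constant that depends only on $\nu$.

Take any admissible path. The normals of the two great circles are perpendicular, so the initial inclination $\gamma_*$ to one of them has $\sin\gamma_*\ge1/\sqrt2$. Use that circle as the equator, and call its patch center $B$. Put $T=\epsilon_0/(2k)$. Then Lemma 3(a) applies on $[0,T]$ with $\epsilon=\epsilon_0$, and $a(\gamma_*)$ is bounded below in terms of $\nu$. We obtain at least $T/5=\epsilon_0Mq/(10\eta)$ consecutive crossings in $[\tau_0,T-\tau_0]$, and they satisfy $|z_{j+1}-z_j-\omega|\le Ck$.

Let $j$ be the first of their indices. Consecutive terms of the sequence $z_{j+iq}-ip$, $i=0,1,\ldots$, differ by $q\omega-p$ up to an error of at most $Ckq=C\eta/M$. If $M$ is large, this sequence is monotone, its steps have sizes between $\eta/2$ and $3\eta/2$, and it has at least $2/\eta$ steps. It therefore passes an integer, and one of its terms is within $\eta$ of that integer. Lemma 2(a) gives $|A-B|\le C\eta$ at some time.

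Thus $\rho^{(2)}_\nu(k)\le C\eta$, and so $\rho^{(2)}_\nu(k)^2/k\le CMq\eta$. Since $\omega$ is not badly approximable, $q\eta$ tends to $0$ along a sequence of convergents. $\blacksquare$

\section{CONCLUSIONS}

We have determined how far collision cones on the sphere can serve as a means of permanent avoidance. A safe great circle exists only at rational speed ratios, and only up to the patch radius given in Theorem 1. At a fixed irrational ratio, we have found (i) the best clearance from one patch, to leading order as the curvature bound tends to zero, and (ii) a guaranteed square-root law, whose constant is optimal for almost every ratio. For almost every ratio, no such law holds for two patches on perpendicular great circles. These results assume constant speeds, a free choice of the initial state of the object, and patches that do not maneuver. The asymptotic estimates are not claimed to be uniform in the speed ratio.

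\end{document}
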